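# Data Augmentation with Uniformly Bounded Relaxation Time for Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Albert–Chib and Pólya–Gamma samplers are the default algorithms for Bayesian probit and logistic regression. Once the model contains an intercept, their known dimension-free mixing bounds grow linearly with the sample size $n$. Slow mixing is indeed observed when one class is rare, and a proposed remedy is to add one Metropolis update of the intercept to each iteration.

We determine the relaxation time of both samplers, with and without this update, up to constant factors. The result holds for *every label vector, every step-size and any number of covariates*, provided the design matrix of the slopes has bounded norm on the scale of the prior. With a fixed step-size the remedy is incomplete: the worst-case relaxation time of the probit sampler is of order $n^{1/3}$, and it is attained at an intermediate level of imbalance. A step-size computed from the two class counts gives a relaxation time that is *uniformly bounded*. If the intercept is instead drawn exactly, then for every design the relative entropy contracts by an explicit factor, which is sharp for the probit link.

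## 1 Introduction

A data augmentation (DA) algorithm samples a posterior $\pi$ on a parameter $\beta$ by introducing a latent vector $z$ and alternating two conditional draws:
$$
z_{t+1}\sim\pi(\,\cdot\mid\beta_t),\qquad \beta_{t+1}\sim\pi(\,\cdot\mid z_{t+1}),\qquad t\ge0. \tag{1}
$$
In binary regression the standard choices of $z$ are due to Albert and Chib [1] for the probit link, and to Polson, Scott and Windle [2] for the logit link. In both cases the second draw is Gaussian, and there is nothing to tune.

Johndrow, Smith, Pillai and Dunson [3] showed that these algorithms can be slow on imbalanced data. For a model with only an intercept, and one success in $n$ trials, they proved that the relaxation time is at least $\sqrt n$ up to logarithmic factors.

More recently, Lee and Zhang [4] and Ascolani and Zanella [5] obtained upper bounds for general designs. Apart from the dependence on initialization and accuracy, these have the form
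$$
\text{mixing time}\ \lesssim\ 1+\lambda_{\max}\big(\text{prior covariance of the } n \text{ linear predictors}\big). \tag{2}
$$
In several common high-dimensional settings the slopes contribute $O(1)$ to this eigenvalue. An intercept with prior variance $s^2$ contributes $ns^2$. The resulting bound is nearly attained when all labels agree [5]. It does not depend on the labels, however, so it cannot explain the fast mixing seen on balanced data.

Ascolani and Zanella proposed adding a random walk Metropolis update of the intercept, with $z$ integrated out. Their evidence for this modification is numerical, and we know of no mixing bound for it in the presence of covariates. This leaves a basic question:

> *What does imbalance cost, and can one scalar update remove that cost?*

We answer it whenever the contribution of the slopes to (2) is bounded. Let $k$ be one plus the size of the smaller class, and define
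$$
\begin{aligned}
&\text{probit:}&& J=k\log(en/k), && N=n,\\
&\text{logit:}&& J=\max\{k,\log(en)\}, && N=n/\log(en/J).
\end{aligned} \tag{3}
$$
These turn out to be the orders of the observed and the complete-data information about the intercept. The main result, Theorem 4.2, states that the relaxation time $T_\sigma$ with Metropolis step-size $\sigma$ satisfies
$$
\frac1{T_\sigma}\ \asymp\ \frac JN+\min\Big\{\sigma^2J,\ \frac1{\sigma\sqrt J}\Big\}. \tag{4}
$$
The constants do not depend on the sample size, the dimension, the labels or $\sigma$. For the probit link, (4) gives the following orders.

| | $k=O(1)$ | $k\asymp n$ | worst case over labels |
|---|---|---|---|
| no intercept move | $n/\log n$ | $1$ | $n/\log n$ |
| $\sigma=1$ | $\sqrt{\log n}$ | $1$ | $n^{1/3}$ |
| $\sigma=J^{-1/2}$ | $1$ | $1$ | $1$ |

A fixed step-size looks nearly adequate in experiments with balanced or extremely imbalanced labels. Its worst case lies between the two.

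### 1.1 Data Augmentation & Relaxation Time

Let $D$ be the transition operator of the $\beta$-chain (1). Let $R$ be the operator of an additional $\pi$-reversible move that is positive semidefinite. Both act on $L^2_0(\pi)$, the square integrable functions with mean zero. Their Dirichlet forms are
$$
\mathcal E_D(f)=\langle f,(I-D)f\rangle=\mathsf E\,\mathrm{Var}(f\mid z),\qquad \mathcal E_R(f)=\langle f,(I-R)f\rangle .
$$
The combined algorithm $P=RD$ has spectral radius $\rho=\|D^{1/2}RD^{1/2}\|$. Its *relaxation time* is $T=1/(1-\rho)$.

Since $P^t=RD^{1/2}(D^{1/2}RD^{1/2})^{t-1}D^{1/2}$, we have $\|P^t\|\le\rho^{t-1}$. This has two practical consequences:

(i) The $\chi^2$ divergence from $\pi$ is reduced by a factor $\rho^{2(t-1)}$ in $t$ iterations.

(ii) The asymptotic variance of the ergodic average of $f$ is at most $(1+2T)\mathrm{Var}_\pi f$.

### 1.2 Earlier mixing bounds

Three groups of results are close to ours.

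**1. Drift and conductance.** Qin and Hobert [6] studied the convergence complexity of the probit sampler using drift conditions. The lower bounds of [3] and the upper bounds of [4] use conductance, and cover both links. It is also shown in [3] that a Metropolis algorithm avoids the polynomial slowdown in the intercept-only example.

**2. Entropy contraction.** The probit bound of [5] rests on the transport method of Ascolani, Lavenant and Zanella [7]. The proof of Theorem 4.1 adapts that method, in a form related to the shifted composition rule of Altschuler and Chewi [8].

**3. Comparison with exact Gibbs updates.** General results for Metropolis-within-Gibbs algorithms [9, 10] require control of the inner chain as the conditioning variables vary. Here the conditional variance of the intercept can range from order $1/n$ to order $1$ as the slopes vary, so no step-size suits all of them. We average the acceptance probability over the slopes instead. This requires pointwise, dimension-free estimates on the marginal posterior of the intercept. They are given in Proposition 2.2, which is the main technical step.

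Other remedies for imbalance include calibrated augmentation [11] and parameter expansion [12]. A separate treatment of the intercept is also known to accelerate Gibbs sampling in Gaussian crossed effects models [13].

### 1.3 General Tools

We use the following classical facts.

- *Brascamp–Lieb inequality* [14]. Under a density $e^{-U}$ with $\nabla^2U\succ0$, we have $\mathrm{Var}f\le\mathsf E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$.
- *Prékopa's theorem* (see [14]). Marginals of log-concave functions are log-concave. In particular, if $\theta$ has density $e^{-U}$ with $\nabla^2U\succeq I$, and $x\neq0$, then $\langle x,\theta\rangle$ has a density $e^{-\chi}$ with $\chi''\ge|x|^{-2}$. It is therefore sub-Gaussian with variance proxy $|x|^2$.
- *Displacement convexity* [15]. For densities $\nu,\nu'$ with finite second moments, there is a gradient of a convex function, $\mathcal T$, that pushes $\nu$ to $\nu'$. The map $(1-t)\mathrm{Id}+t\mathcal T$ is injective for $0\le t<1$. If $\nu_t$ is the image of $\nu$ under this map, then $\mathcal H(\nu_t):=\int\nu_t\log\nu_t$ is convex on $[0,1]$.

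The next two lemmas are elementary, and no novelty is claimed for them. The second uses the maximal correlation viewpoint of [16].

**Lemma 1.1.** *Let $\gamma=\inf_f(\mathcal E_D(f)+\mathcal E_R(f))/\mathrm{Var}f$. Then $\gamma/3\le1/T\le3\gamma$.*

*Proof.* For a unit vector $f\in L_0^2(\pi)$, put $f_1=D^{1/2}f$. Then
$$
1-\langle f_1,Rf_1\rangle=\mathcal E_D(f)+\mathcal E_R(f_1).
$$
Since $(1-\sqrt x)^2\le1-x$ on $[0,1]$, we have $\mathcal E_R(f-f_1)\le\|f-f_1\|^2\le\mathcal E_D(f)$. Each of $\mathcal E_R(f)$ and $\mathcal E_R(f_1)$ is therefore at most twice the other plus $2\mathcal E_D(f)$. Take the infimum over $f$. ∎

**Lemma 1.2.** *Let $(\xi,\zeta)$ be a pair of random vectors satisfying the following:*

*(i) $\mathrm{Var}\,u(\xi)\le\mathsf E[a(\xi)|\nabla u(\xi)|^2]$ for every bounded Lipschitz $u$.*

*(ii) The conditional density of $\zeta$ given $\xi$ may be differentiated in $\xi$ under the integral sign. Its Fisher information matrix $\mathcal I(\xi)$ is bounded, and $a(\xi)\mathcal I(\xi)\preceq A\,I$.*

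*Then $\mathrm{Var}f(\xi)\le(1+A)\,\mathsf E\,\mathrm{Var}(f(\xi)\mid\zeta)$ for every square integrable $f$.*

*Proof.* For bounded $v=v(\zeta)$, let $u(\xi)=\mathsf E[v\mid\xi]$. The gradient of $u$ is the conditional covariance of $v$ with the score, so $a|\nabla u|^2\le A\,\mathrm{Var}(v\mid\xi)$. By (i), $\mathrm{Var}\,u\le A(\mathrm{Var}\,v-\mathrm{Var}\,u)$.

The map $v\mapsto u$ thus has squared norm at most $A/(1+A)$ on centered functions. The same is true of its adjoint $f\mapsto\mathsf E[f\mid\zeta]$, which is the claim. ∎

**Organization:** Section 2 describes the model and the marginal posterior of the intercept. Section 3 treats the unmodified samplers, and Section 4 treats the intercept moves. Section 5 discusses tuning and sharpness, and Section 6 concludes. The link-specific estimates and some one-dimensional inequalities are proved in the Appendix.

## 2 Binary Regression Formulation

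The data are labels $y\in\{-1,1\}^n$ and a matrix $X\in\mathbb R^{n\times p}$. The parameter $\beta=(\alpha,\theta)$ consists of an intercept and $p$ slopes. The model is
$$
\eta=\alpha\mathbf 1+X\theta,\qquad \mathsf P(y_i\mid\beta)=F(y_i\eta_i),\qquad \alpha\sim\mathcal N(0,s^2),\quad\theta\sim\mathcal N(0,I_p),
$$
where $F$ is the standard normal or the logistic distribution function. The two priors are independent, and the labels are conditionally independent. A prior covariance $\Sigma$ for the slopes is accommodated by replacing $X$ with $X\Sigma^{1/2}$. The observed labels are arbitrary and need not come from the model.

Write $m_i=y_i\eta_i$ for the margins. Let $\ell=-\log F$, $h=-\ell'$ and $w=\ell''$. For both links, $h>0$ and $0<w<1$. The posterior is $\pi\propto e^{-U}$, where
$$
U(\alpha,\theta)=\frac{\alpha^2}{2s^2}+\frac{|\theta|^2}2+\sum_{i=1}^n\ell(m_i).
$$

Except in Sections 4.2 and 5.2, we impose one assumption:

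**(D1)** $n\ge2$ and $\|X\|^2\le\lambda$, where $\lambda\ge1$.

The symbols $c,C$, and the constants implicit in $\asymp$, are positive and depend only on $\lambda$ and $s$.

A fixed $\lambda$ covers the regimes in which (2) gives bounded mixing without an intercept. One example is a $g$-prior with fixed $g$, for any design. Another is a design with independent standardized sub-Gaussian entries, with $\Sigma\propto I/p$ and $n/p$ bounded, or with $\Sigma\propto I/(n+p)$. In the second example (D1) holds with high probability.

The quantities in (3) satisfy $1\le k\le J\le N\le n$.

### 2.1 The Marginal Posterior of the Intercept

Let $\varpi=e^{-\psi}$ be the marginal posterior density of $\alpha$. Let $\alpha^*$ be its mode, and put $M=\varpi(\alpha^*)$. A subscript $\alpha$ indicates conditioning on the intercept. Define
$$
W(\alpha)=\sum_i\mathsf E_\alpha w(m_i),\qquad V(\alpha)=\mathrm{Var}_\alpha(\partial_\alpha U).
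$$
Differentiation gives $\psi'=\mathsf E_\alpha\partial_\alpha U$ and $\psi''=s^{-2}+W-V$.

**Lemma 2.1.** *We have $V\le\lambda W/(1+\lambda)$. Consequently,*
$$
s^{-2}+\frac W{1+\lambda}\le\psi''\le s^{-2}+W.
$$

*Proof.* Put $\Lambda=\mathrm{diag}(w(m_i))$ and $B=\Lambda^{1/2}X$. Then $\nabla_\theta\partial_\alpha U=B^\top\Lambda^{1/2}\mathbf 1$ and $\nabla^2_\theta U=I+B^\top B$. Since $\|B\|^2\le\lambda$, we have $B(I+B^\top B)^{-1}B^\top\preceq\frac\lambda{1+\lambda}I$. Apply the Brascamp–Lieb inequality to the law of $\theta$ given $\alpha$. ∎

The next result shows that the class counts determine the curvature wherever $\psi$ is not steep. Its proof is in Appendix A for the probit link and in Appendix B for the logit link.

**Proposition 2.2.** *Under (D1), for every $y$ and every $\alpha\in\mathbb R$,*
$$
cJ-\sqrt J\,|\psi'(\alpha)|\ \le\ W(\alpha)\ \le\ C_1\big(J+\sqrt J\,|\psi'(\alpha)|\big), \tag{5}
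$$
*where $C_1$ depends only on $\lambda$ and $s$.*

We also need three consequences of the convexity of $\psi$, which are proved in Appendix C. For $r>0$, define
$$
\mathcal D_r(u)=\iint_{|a-a'|\le r}(u(a)-u(a'))^2\min\{\varpi(a),\varpi(a')\}\,da\,da' .
$$

**Lemma 2.3.** *The following hold under $\varpi$.*

*(i) $\mathsf P(|\alpha-\alpha^*|>x)\le e^{-Mx}$ for $x\ge0$.*

*(ii) $\mathrm{Var}\,u\le4\,\mathsf E\big[u'^2/\max\{M^2,\psi'^2\}\big]$ for bounded Lipschitz $u$.*

*(iii) If $Mr\le1$, then $\mathrm{Var}\,u\le415\,M^{-2}r^{-3}\,\mathcal D_r(u)$ for $u\in L^2(\varpi)$.*

**Proposition 2.4.** *Under (D1), $M\asymp\sqrt J$ and $\mathrm{Var}_\pi\alpha\asymp1/J$.*

*Proof.* Integration by parts, Lemma 2.1 and (5) give
$$
\mathsf E\psi'^2=\mathsf E\psi''\le CJ+C\sqrt J\,(\mathsf E\psi'^2)^{1/2}.
$$
The left side is finite, so $\mathsf E\psi'^2\le CJ$. Hence $2M=\int|\varpi'|=\mathsf E|\psi'|\le C\sqrt J$. Also $\mathrm{Cov}(\alpha,\psi')=1$, so Cauchy–Schwarz gives $\mathrm{Var}\,\alpha\ge c/J$.

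By Markov's inequality, the interval $\{|\psi'|\le4M\}$ has probability at least $1/2$, and therefore length at least $1/(2M)$. It contains a point at which $\psi''\le16M^2$. At that point, Lemma 2.1 and (5) give
$$
cJ\le16(1+\lambda)M^2+4M\sqrt J .
$$
Thus $M\ge c\sqrt J$. Finally, $\mathrm{Var}\,\alpha\le2/M^2$ by Lemma 2.3(i). ∎

## 3 Data Augmentation

### 3.1 The Two Augmentations

In both algorithms the latent variables are independent given $\beta$, with densities of the form
$$
\pi(z_i\mid\beta)=\frac{\exp(\kappa_i\eta_i-\omega_i\eta_i^2/2)\,p_i(z_i)}{F(y_i\eta_i)}. \tag{6}
$$
Here $\kappa_i$, $\omega_i$ and $p_i$ do not involve $\beta$. Write $\bar\omega(\eta_i)=\mathsf E[\omega_i\mid\beta]$ and $\omega_0=\sup\bar\omega$.

**Albert–Chib [1]:** The variable $z_i$ is $\mathcal N(\eta_i,1)$ conditioned on $y_iz_i>0$. Thus $\kappa_i=z_i$ and $\omega_i=\omega_0=1$.

**Pólya–Gamma [2]:** The variable $z_i=\omega_i$ has the $\mathrm{PG}(1,\eta_i)$ distribution, and $\kappa_i=y_i/2$. In this case $\omega_0=1/4$, and
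$$
\bar\omega(\eta)=\frac{\tanh(\eta/2)}{2\eta},\qquad \mathsf E[e^{-t\omega_i}\mid\beta]=\frac{\cosh(\eta_i/2)}{\cosh\sqrt{\eta_i^2/4+t/2}}. \tag{7}
$$

Given $z$, the parameter $\beta$ is Gaussian. Its precision, evaluated in the direction $(a,u)$, is
$$
\frac{a^2}{s^2}+|u|^2+\sum_i\omega_i\,(a+(Xu)_i)^2. \tag{8}
$$
Differentiating the logarithm of (6) twice shows that the Fisher information of $z_i$ about $\eta_i$ is $\bar\omega(\eta_i)-w(m_i)$.

### 3.2 Relaxation Time as a Function of the Labels

**Theorem 3.1.** *Under (D1), for either link and every $y$, the relaxation time of algorithm (1) satisfies $T_0\asymp N/J$.*

With one success in $n$ trials, the order is $n/\log n$ for Albert–Chib and $n/\log^2n$ for Pólya–Gamma. If each class contains a fixed fraction of the data, the relaxation time is bounded, although (2) is of order $n$.

The proof requires two estimates of the complete-data information.

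**Lemma 3.2.** *Put $G(\alpha)=\sum_i\mathsf E_\alpha\bar\omega(\eta_i)$. Then*
$$
G(\alpha)\le C\,\frac NJ\,\big(J+\psi'(\alpha)^2\big),\qquad \mathsf E\,\mathrm{Var}(\alpha\mid z)\le\frac CN .
$$

*Proof.* The reciprocal of $\mathrm{Var}(\alpha\mid z)$ is the minimum of (8) over $u$, with $a=1$. Use $|u|^2\ge|Xu|^2/\lambda$, and minimize over each coordinate of $Xu$ separately. The result is at least $\sum_i(\lambda+1/\omega_i)^{-1}$. By Cauchy–Schwarz,
$$
\mathrm{Var}(\alpha\mid z)\le n^{-2}\sum_i(\lambda+1/\omega_i). \tag{9}
$$
For the probit link, $\omega_i=1$ and $G=n=N$, so both claims follow. The logit case is completed in Appendix B. ∎

For $f\in L^2(\pi)$, write $\bar f=\mathsf E[f\mid\alpha]$.

**Lemma 3.3.** *Under (D1):*

*(i) $\|f-\bar f\|^2\le(1+\lambda)\,\mathcal E_D(f)$ for every $f\in L^2(\pi)$.*

*(ii) $\mathcal E_D(u)\ge c\,(J/N)\,\mathrm{Var}\,u$ for every square integrable function $u$ of the intercept.*

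*(iii) $\mathcal E_D(\alpha)\le C\,(J/N)\,\mathrm{Var}\,\alpha$.*

*Proof.* (i) Fix $\alpha$, and apply Lemma 1.2 to $(\theta,z)$. The Brascamp–Lieb inequality permits $a\equiv1$, and the Fisher information is at most $X^\top X\preceq\lambda I$. Averaging over $\alpha$ gives
$$
\|f-\bar f\|^2\le(1+\lambda)\,\mathsf E\,\mathrm{Var}(f\mid\alpha,z)\le(1+\lambda)\,\mathcal E_D(f).
$$

(ii) Apply Lemma 1.2 with $\xi=\alpha$ and $\zeta=(\theta,z)$. Lemma 2.3(ii) and Proposition 2.4 permit $a=C/(J+\psi'^2)$. By the chain rule the Fisher information is $V+G-W$, which is at most $G\le n$. Lemma 3.2 therefore permits $A=CN/J$. It remains to note that $\mathsf E\,\mathrm{Var}(u\mid\theta,z)\le\mathcal E_D(u)$.

(iii) Combine Lemma 3.2 with Proposition 2.4. ∎

Part (i) reduces the analysis to one dimension, whatever additional move is used.

**Lemma 3.4.** *Let $R$ be as in Section 1.1, and put $\mathcal E=\mathcal E_D+\mathcal E_R$. Under (D1),*
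$$
\frac1T\ \asymp\ \gamma_1:=\inf_{u=u(\alpha)}\frac{\mathcal E(u)}{\mathrm{Var}\,u}.
$$

*Proof.* The constant $\gamma$ of Lemma 1.1 satisfies $\gamma\le\gamma_1\le2$. In the other direction, Lemma 3.3(i) gives
$$
\gamma_1\mathrm{Var}\bar f\le\mathcal E(\bar f)\le2\mathcal E(f)+4\|f-\bar f\|^2\le C\mathcal E(f).
$$
Since $\mathrm{Var}f=\mathrm{Var}\bar f+\|f-\bar f\|^2$, it follows that $\gamma_1\mathrm{Var}f\le C\mathcal E(f)$. Now apply Lemma 1.1. ∎

**Proof of Theorem 3.1:** Take $R=I$ in Lemma 3.4, and use parts (ii) and (iii) of Lemma 3.3. ∎

## 4 Data Augmentation with an Intercept Move

### 4.1 The Algorithm

An iteration first updates $\alpha$ with $\theta$ held fixed and $z$ integrated out. It then performs the two draws in (1). We consider two versions of the first step.

**Exact move:** Draw $\alpha$ from $\pi(\alpha\mid\theta)$. This is a one-dimensional log-concave density, to which adaptive rejection sampling [17] applies.

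**Metropolis move [5]:** Propose $\alpha'\sim\mathcal N(\alpha,\sigma^2)$, and accept it with probability $\min\{1,\pi(\alpha',\theta)/\pi(\alpha,\theta)\}$.

The vector $X\theta$ is already needed in (1), so each additional likelihood evaluation costs $O(n)$. Denote the two moves by $R_{\rm ex}$ and $R_\sigma$, and the resulting relaxation times by $T_{\rm ex}$ and $T_\sigma$.

Both moves are positive semidefinite. The first is the orthogonal projection onto functions of $\theta$. For the second, let $q_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. For fixed $\theta$, accepted proposals contribute the kernel $q_\sigma(\alpha'-\alpha)\min\{\pi(\alpha,\theta),\pi(\alpha',\theta)\}$ to $\langle f,R_\sigma f\rangle$, and this is a product of positive semidefinite kernels. Rejections contribute a nonnegative diagonal term.

### 4.2 Entropy Contraction with the Exact Move

Assumption (D1) is not needed in this subsection. Define
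$$
\lambda_*=\max_{|u|=1}\ \min_{a\in\mathbb R}\ \big\{\omega_0|Xu+a\mathbf 1|^2+a^2/s^2\big\}. \tag{10}
$$
Taking $a=0$ shows that $\lambda_*\le\omega_0\|X\|^2$. If $\bar x$ is the mean row of $X$, then also $\lambda_*\le\omega_0\|X-\mathbf 1\bar x^\top\|^2+|\bar x|^2/s^2$. Thus a large singular value caused by uncentered covariates is removed as well.

**Theorem 4.1.** *For either link, every $X$, $y$ and $s$, and every initial distribution $\mu$,*
$$
\mathrm{KL}(\mu R_{\rm ex}D\,\|\,\pi)\le\frac{\lambda_*}{1+\lambda_*}\,\mathrm{KL}(\mu\,\|\,\pi),\qquad\text{and}\qquad T_{\rm ex}\le1+\lambda_* .
$$

The theorem gives a guarantee from a cold start. We have $\ell(m)\le\log2+\ell'(0)m+m^2/2$, and the marginal likelihood is at most one. The prior therefore has relative entropy at most $n(1+s^2+\|X\|^2)$ with respect to $\pi$. Started from the prior, the chain reaches relative entropy $\varepsilon$ within
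$$
\Big\lceil(1+\lambda_*)\log\frac{n(1+s^2+\|X\|^2)}\varepsilon\Big\rceil\quad\text{iterations}.
$$

*Proof.* We may assume that $\mathrm{KL}(\mu\|\pi)<\infty$. We may also assume that $\lambda_*>0$, since otherwise $X=0$ and one iteration produces an exact sample.

Let $\pi_\theta=e^{-\Psi}$ be the marginal posterior of the slopes. Prékopa's theorem gives $\nabla^2\Psi\succeq I$, and differentiation gives $\nabla^2\Psi\preceq I+X^\top X$. The $\theta$-marginal $\nu$ of $\mu$ therefore has a density with finite second moment and finite entropy.

After the exact move and the latent draw, $(\alpha,\theta,z)$ has law $\nu(d\theta)\,\pi(d\alpha,dz\mid\theta)$. We show that
$$
\mathrm{KL}(\mathrm{Law}(z)\,\|\,\pi_z)\le\frac{\lambda_*}{1+\lambda_*}\,\mathrm{KL}(\nu\,\|\,\pi_\theta). \tag{11}
$$

Let $\mathcal T$ be the map from $\nu$ to $\pi_\theta$ described in Section 1.3, and put $\delta=\mathcal T(\theta)-\theta$. Let $a$ be the inner minimizer in (10) for $u=\delta$. Both $\delta$ and $a$ are functions of $\theta$. With $t=1/(1+\lambda_*)$, define
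$$
\theta'=\theta+t\delta,\qquad\alpha'=\alpha+ta,
$$
and let $\nu_t$ be the law of $\theta'$.

Write $e^{-\widetilde U}$ for the joint posterior density of $(\alpha,\theta,z)$. The map $\theta\mapsto\theta'$ is injective, and given $\theta$ the map $\alpha\mapsto\alpha'$ is a translation. Data processing and the chain rule yield
$$
\begin{aligned}
\mathrm{KL}(\mathrm{Law}(z)\|\pi_z)&\le\mathrm{KL}(\mathrm{Law}(\alpha',\theta',z)\|\pi)\\
&=\mathrm{KL}(\nu_t\|\pi_\theta)+\mathsf E\log\frac{\pi(\alpha,z\mid\theta)}{\pi(\alpha',z\mid\theta')}\\
&=\mathcal H(\nu_t)+\mathsf E\Psi(\theta)+\mathsf E\big[\widetilde U(\alpha',\theta',z)-\widetilde U(\alpha,\theta,z)\big].
\end{aligned} \tag{12}
$$

For fixed $z$, the function $\widetilde U$ is quadratic with Hessian (8). Moreover,
$$
\mathsf E[\partial_\alpha\widetilde U\mid\theta]=0,\qquad\mathsf E[\nabla_\theta\widetilde U\mid\theta]=\nabla\Psi(\theta),\qquad\mathsf E[\omega_i\mid\theta]\le\omega_0 .
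$$
Given $\theta$, the last difference in (12) thus has mean at most
$$
t\langle\nabla\Psi(\theta),\delta\rangle+\tfrac{t^2}2(1+\lambda_*)|\delta|^2
=t\big(\langle\nabla\Psi(\theta),\delta\rangle+\tfrac12|\delta|^2\big)
\le t\big(\Psi(\mathcal T(\theta))-\Psi(\theta)\big).
$$
We also have $\mathcal H(\nu_t)\le(1-t)\mathcal H(\nu)+t\mathcal H(\pi_\theta)$ and $\mathsf E\Psi(\mathcal T(\theta))=-\mathcal H(\pi_\theta)$. Substitution bounds (12) by $(1-t)\mathrm{KL}(\nu\|\pi_\theta)$, which is (11). The first assertion follows by data processing.

For the second assertion, apply (11) to $\nu=(1+\epsilon f)\pi_\theta$ with $f$ bounded and centered, and let $\epsilon\to0$. This gives $\langle f,Df\rangle\le(1-t)\|f\|^2$ for centered functions of $\theta$. Hence $\rho=\|R_{\rm ex}DR_{\rm ex}\|\le1-t$. ∎

### 4.3 Relaxation Time with the Metropolis Move

**Theorem 4.2.** *Under (D1), for either link, every $y$ and every $\sigma>0$,*
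$$
\frac1{T_\sigma}\ \asymp\ \frac JN+\min\Big\{\sigma^2J,\ \frac1{\sigma\sqrt J}\Big\}.
$$
*In particular, the step-size $\sigma=J^{-1/2}$ gives $T_\sigma\le C$, uniformly in $n$, $p$, $X$ and $y$.*

The recommended step-size uses only the two class counts. It needs no pilot run and no knowledge of the posterior mode.

By Lemma 3.4, it is enough to consider functions $u$ of the intercept. For these,
$$
\mathcal E_{R_\sigma}(u)=\frac12\iint q_\sigma(\alpha'-\alpha)\,(u(\alpha')-u(\alpha))^2\,\Omega(\alpha,\alpha')\,d\alpha\,d\alpha', \tag{13}
$$
where
$$
\Omega(\alpha,\alpha')=\int\min\{\pi(\alpha,\theta),\pi(\alpha',\theta)\}\,d\theta\ \le\ \min\{\varpi(\alpha),\varpi(\alpha')\}. \tag{14}
$$
The next lemma reverses (14) for short steps. It holds throughout the real line, including the far tails.

**Lemma 4.3.** *There is $c_0=c_0(\lambda,s)>0$ such that $r_0=c_0/\sqrt J$ satisfies $Mr_0\le1$, and*
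$$
\Omega(\alpha,\alpha')\ge\tfrac1{15}\min\{\varpi(\alpha),\varpi(\alpha')\}\qquad\text{whenever }|\alpha-\alpha'|\le r_0 .
$$

*Proof.* We use the scalar estimate
$$
w(m')\le e^2w(m)+k/n\qquad\text{for }|m'-m|\le1/(2\sqrt J). \tag{15}
$$
For the logit link, this holds because $\log w$ is $1$-Lipschitz. For the probit link, it is proved in Appendix A.

Choose $c_0\le1/2$ so small that
$$
16C_1c_0\le1,\qquad(16C_1+2)c_0^2\le1,\qquad Mr_0\le1 .
$$
The last requirement can be met by Proposition 2.4.

Let $\Delta=|\alpha'-\alpha|\le r_0$. By symmetry we may assume that $\varpi(\alpha)\le\varpi(\alpha')$. Convexity of $\psi$ then gives $(\alpha'-\alpha)\psi'(\alpha)=-\Delta|\psi'(\alpha)|$.

Draw $\theta$ from $\pi(\cdot\mid\alpha)$, and put $Z=U(\alpha',\theta)-U(\alpha,\theta)$. By Taylor's theorem and (15),
$$
Z\le(\alpha'-\alpha)\,\partial_\alpha U(\alpha,\theta)+\frac{\Delta^2}2\Big(e^2\sum_iw(m_i)+k\Big).
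$$
The first term has mean $-\Delta|\psi'|$ and variance $\Delta^2V\le\Delta^2W$, where $\psi'$, $V$ and $W$ are evaluated at $\alpha$. Apply Chebyshev's inequality to the first term and Markov's inequality to the second. With probability at least $1/2$,
$$
Z\le-\Delta|\psi'|+2\Delta\sqrt W+2\Delta^2(e^2W+k)\le1-\Delta|\psi'|+\Delta^2(16W+2J).
$$
By (5), the right side is at most
$$
1+(16C_1+2)c_0^2-(1-16C_1c_0)\,\Delta|\psi'|\le2 .
$$
Therefore $\Omega(\alpha,\alpha')=\varpi(\alpha)\,\mathsf E_\alpha\min\{1,e^{-Z}\}\ge\varpi(\alpha)e^{-2}/2\ge\varpi(\alpha)/15$. ∎

**Proof of Theorem 4.2:** Write $\Gamma=\min\{\sigma^2J,1/(\sigma\sqrt J)\}$ and $r=\min\{\sigma,r_0\}$. On $[-r,r]$ we have $q_\sigma\ge c/\sigma$. Equation (13), Lemma 4.3, Lemma 2.3(iii) and Proposition 2.4 give
$$
\mathcal E_{R_\sigma}(u)\ge\frac c\sigma\,\mathcal D_r(u)\ge c\,\frac{Jr^3}\sigma\,\mathrm{Var}\,u\ge c\,\Gamma\,\mathrm{Var}\,u .
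$$
Together with Lemma 3.3(ii), this shows that $\gamma_1\ge c(J/N+\Gamma)$.

For the reverse bound, take $u(\alpha)=\alpha$. The variance of the proposal gives $\mathcal E_{R_\sigma}(\alpha)\le\sigma^2/2$.

A second estimate follows from $q_\sigma\le1/\sigma$ and (14). By symmetry, restrict the integral in (13) to $|\alpha'-\alpha^*|\le|\alpha-\alpha^*|$ and double it. Lemma 2.3(i) then gives
$$
\mathcal E_{R_\sigma}(\alpha)\le\frac8\sigma\,\mathsf E|\alpha-\alpha^*|^3\le\frac{48}{\sigma M^3}.
$$
By Proposition 2.4, the two estimates imply $\mathcal E_{R_\sigma}(\alpha)\le C\,\Gamma\,\mathrm{Var}\,\alpha$. With Lemma 3.3(iii), we obtain $\gamma_1\le C(J/N+\Gamma)$. Lemma 3.4 completes the proof. ∎

## 5 Discussion

Theorem 4.2 obtains a uniform bound using the class counts and a bound on the design. We now show that neither can simply be dropped.

### 5.1 Step-sizes That Ignore the Labels

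**Proposition 5.1.** *The following hold for every design satisfying (D1).*

*(i) With $\sigma=1$, we have $\max_yT_\sigma\asymp n^{1/3}$ for the probit link, and $\max_yT_\sigma\asymp(n/\log n)^{1/3}$ for the logit link.*

*(ii) For the probit link, $\inf_{\sigma>0}\max_yT_\sigma\asymp(n/\log n)^{1/4}$.*

*Proof.* As $k$ runs from $1$ to $1+\lfloor n/2\rfloor$, the value of $J$ increases from $\log(en)$ to at least $n/2$, with successive ratios at most $2$. Every order of magnitude between $\log n$ and $n$ is therefore attained.

(i) Theorem 4.2 gives $T_1\asymp\min\{N/J,\sqrt J\}$. The first term decreases in $J$ and the second increases. They are comparable at $J\asymp n^{2/3}$ for the probit link, and at $J\asymp(n/\log n)^{2/3}$ for the logit link.

(ii) Put $\sigma_n=n^{-1/8}(\log n)^{-3/8}$. For every $y$,
$$
T_{\sigma_n}\le C\Big(\frac1{\sigma_n^2J}+\min\Big\{\frac nJ,\ \sigma_n\sqrt J\Big\}\Big)\le C\Big(\frac1{\sigma_n^2\log n}+(n\sigma_n^2)^{1/3}\Big)\le C\Big(\frac n{\log n}\Big)^{1/4}.
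$$
For the lower bound, take $k=1$ if $\sigma\le\sigma_n$, and take $J\asymp n^{3/4}(\log n)^{1/4}$ if $\sigma\ge\sigma_n$. In either case Theorem 4.2 gives $1/T_\sigma\le C(\log n/n)^{1/4}$. ∎

### 5.2 Can the Dependence on the Design Be Removed?

An intercept move leaves every function of the slopes unchanged. This limits what it can achieve, and it shows that the constant in Theorem 4.1 is sharp.

**Proposition 5.2.** *Consider the probit link, any fixed $X$, and $y=\mathbf 1$. Then*
$$
\lim_{s\to\infty}\frac{T_{\rm ex}}{1+\lambda_*}=1 .
$$
*Moreover, $T_\sigma\ge T_{\rm ex}$ for every $\sigma$ and $s$.*

*Proof.* Let $u$ attain the maximum in (10). By (8), it is an eigenvector of the precision matrix of $\theta$ given $z$, with eigenvalue $1+\lambda_*$. The function $f=\langle u,\theta\rangle$ therefore satisfies $\mathcal E_D(f)=1/(1+\lambda_*)$. Since $R_{\rm ex}f=f$, we obtain
$$
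(1+\lambda_*)\,\mathrm{Var}_\pi\langle u,\theta\rangle\le T_{\rm ex}\le1+\lambda_* .
$$

The likelihood of $\theta$, with the intercept integrated out, is bounded by one and tends pointwise to $1/2$ as $s\to\infty$. By dominated convergence, the posterior covariance of $\theta$ tends to $I$. This proves the limit.

Finally, $R_\sigma$ is positive semidefinite and acts as the identity on the range of the projection $R_{\rm ex}$. Hence $R_\sigma\succeq R_{\rm ex}$, and so $T_\sigma\ge T_{\rm ex}$. ∎

## 6 Conclusions and Future Work

When the slopes have bounded scale, the cost of imbalance for both samplers is the information ratio $N/J$, and the class counts determine this ratio. One Metropolis update of the intercept removes the cost if its step-size is of order $J^{-1/2}$. A fixed step-size leaves a polynomial slowdown. An exact update also gives logarithmic mixing from the prior.

Several questions remain.

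(i) What is the correct dependence on $\lambda$ in Theorem 4.2? We have not optimized it. The theorem therefore does not describe the regime of fixed $p$, a fixed prior and growing $n$, in which $\lambda$ grows with $n$.

(ii) Theorem 4.2 concerns relaxation time. How long does the tuned Metropolis version take to converge from a cold start?

(iii) Is there a formula like (4) for the location and scale expansions of [12]?

## References

[1] J. H. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.*, 88, 1993.

[2] N. G. Polson, J. G. Scott and J. Windle. Bayesian inference for logistic models using Pólya–Gamma latent variables. *J. Amer. Statist. Assoc.*, 108, 2013.

[3] J. E. Johndrow, A. Smith, N. Pillai and D. B. Dunson. MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.*, 114, 2019.

[4] H. Lee and K. Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

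[5] F. Ascolani and G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

[6] Q. Qin and J. P. Hobert. Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *Ann. Statist.*, 47, 2019.

[7] F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[8] J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

[9] F. Ascolani, G. O. Roberts and G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

[10] Q. Qin, N. Ju and G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

[11] L. L. Duan, J. E. Johndrow and D. B. Dunson. Scaling up data augmentation MCMC via calibration. *J. Mach. Learn. Res.*, 19, 2018.

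[12] G. Zens, S. Frühwirth-Schnatter and H. Wagner. Ultimate Pólya Gamma samplers: efficient MCMC for possibly imbalanced binary and categorical data. *J. Amer. Statist. Assoc.*, 119, 2024.

[13] O. Papaspiliopoulos, G. O. Roberts and G. Zanella. Scalable inference for crossed random effects models. *Biometrika*, 107, 2020.

[14] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 1976.

[15] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

[16] J. S. Liu, W. H. Wong and A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81, 1994.

[17] W. R. Gilks and P. Wild. Adaptive rejection sampling for Gibbs sampling. *Appl. Statist.*, 41, 1992.

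[18] M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 24, 1953.

# Appendix

Appendices A and B use the following notation. Fix $\alpha$, and let $\bar m_i$, $\bar h_i$, $\bar w_i$ be the conditional means of $m_i$, $h(m_i)$, $w(m_i)$. Put $g_i=y_i\bar h_i$ and $K=XX^\top\preceq\lambda I$.

The identity $\mathsf E_\alpha\nabla_\theta U=0$ gives $\mathsf E_\alpha\theta=X^\top g$. Hence
$$
\bar m_i=y_i\big(\alpha+(Kg)_i\big),\qquad\psi'=\alpha/s^2-\mathbf 1^\top g. \tag{16}
$$
Each row of $X$ has squared norm at most $\lambda$. Given $\alpha$, the margin $m_i$ is therefore either constant or has a density $e^{-\chi}$ with $\chi''\ge1/\lambda$.

## A Information Bounds for the Probit Link

**Scalar estimates.** For this link $w=h\,(m+h)$. The function $w$ is decreasing, with values in $(0,1)$ [18]. The function $m+h(m)$ is positive, has derivative $1-w\in(0,1)$, and equals $\sqrt{2/\pi}$ at zero. Also, $h$ lies between the standard normal density and twice that density on $[0,\infty)$. It follows that
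$$
0<m+h(m)\le1+m_+\ \ \text{for all }m,\qquad \tfrac14e^{-m^2/2}\le w(m)\le2e^{-m^2/4}\ \ \text{for }m\ge0. \tag{17}
$$

Let $b=2\sqrt{\log(en/k)}$, so that $2\le b\le2\sqrt J$ and $kb^2=4J$. By (17), $w\le k/n$ on $[b,\infty)$. Consequently,
$$
w(m)\le2b\,h(m)+k/n\qquad\text{for all }m. \tag{18}
$$

To prove (15), suppose that $|m'-m|\le1/b$. The claim is immediate if $m'\ge m$ or $m'\ge b$. Otherwise $m'<m\le b+1/2$. At each point $x\in[m',m]$,
$$
(\log w)'(x)=-(x+h(x))+\frac{1-w(x)}{x+h(x)}\ge-2b,
$$
and so $w(m')\le e^2w(m)$.

Both halves of (5) follow from one estimate on the quantity
$$
Q=\alpha^2/s^2+g^\top(I+K)g .
$$

**Lemma A.1.** *Put $v_i=\bar m_i+\bar h_i>0$. Then*
$$
c\Big(k\alpha^2+\sum_i(v_i-y_i\alpha)^2\Big)\le Q\le C\big(W+\psi'^2/k\big). \tag{19}
$$

*Proof.* By (16), $v_i-y_i\alpha=y_i((I+K)g)_i$. Thus
$$
g^\top(I+K)g\ge\frac{|(I+K)g|^2}{1+\lambda}=\frac1{1+\lambda}\sum_i(v_i-y_i\alpha)^2 .
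$$
At least $k-1$ indices have $y_i\alpha\le0$, and each of them contributes at least $\alpha^2$ to the sum. Together with the term $\alpha^2/s^2$ in $Q$, this proves the lower bound.

For the upper bound, suppose that $m_i$ has density $e^{-\chi}$. The functions $\lambda\chi'(m)-m$ and $-h(m)$ are both nondecreasing, so their covariance is nonnegative. Integration by parts then gives
$$
\mathrm{Cov}_\alpha(m_i,-h(m_i))\le\lambda\,\mathrm{Cov}_\alpha(\chi'(m_i),-h(m_i))=\lambda\bar w_i .
$$
The same bound is trivial if $m_i$ is constant. Since $mh=w-h^2$, Jensen's inequality yields
$$
\bar m_i\bar h_i+\bar h_i^2\le(1+\lambda)\bar w_i .
$$
Sum over $i$ and use (16) to obtain $Q\le(1+\lambda)W+\alpha\psi'$.

Finally, $Q\ge ck\alpha^2$ implies $|\alpha\psi'|\le Q/2+C\psi'^2/k$. This proves the upper bound. ∎

**Proof of Proposition 2.2, lower bound.** If $v_i>|\alpha|+1$, then $(v_i-y_i\alpha)^2\ge1$.

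Otherwise, apply Markov's inequality to the positive variable $m_i+h(m_i)$. It shows that $m_i\le2|\alpha|+2$ with conditional probability at least $1/2$. By (17) and the monotonicity of $w$, we then have $\bar w_i\ge ce^{-4\alpha^2}$.

Summing over $i$ and using (19) gives
$$
W+\psi'^2\ge c\big(k\alpha^2+ne^{-4\alpha^2}\big).
$$
If $8\alpha^2\ge\log(en/k)$, the first term in parentheses is at least $J/8$. Otherwise the second is at least $(k/e)\sqrt{en/k}\ge J/e$. Thus $W+\psi'^2\ge cJ$.

This implies the lower bound in (5) when $|\psi'|\le\sqrt J$. When $|\psi'|>\sqrt J$, that bound is trivial with $c\le1$.

**Proof of Proposition 2.2, upper bound.** The sum of $\bar h_i$ over the smaller class is at most $\sqrt k\,|g|\le\sqrt{kQ}$. By (16), the sum over the other class differs from it by $|\mathbf 1^\top g|\le|\psi'|+\sqrt Q/s$. Hence, by (19),
$$
\sum_i\bar h_i\le C\sqrt{kQ}+|\psi'|\le C\big(\sqrt{kW}+|\psi'|\big).
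$$
Now (18) gives $W\le k+Cb\sqrt{kW}+Cb|\psi'|$. Solving for $W$, we obtain
$$
W\le C\big(kb^2+b|\psi'|\big)\le C\big(J+\sqrt J\,|\psi'|\big).\qquad∎
$$

## B Information Bounds for the Logit Link

Here $h(m)=1/(1+e^m)$ and $w=h(1-h)$. Both $\log h$ and $\log w$ are $1$-Lipschitz. The conditional sub-Gaussian bound on $m_i$ therefore gives
$$
\bar h_i\asymp h(\bar m_i),\qquad\bar w_i\asymp w(\bar m_i).
$$
Put $H=\sum_i\bar h_i$ and $L=\log(en/J)$. Since $\bar h_i\le1$, we have $|Kg|^2\le\lambda^2H$. The set $\mathcal B=\{i:|(Kg)_i|>2\lambda\}$ thus has at most $H/4$ elements.

**Lemma B.1.** *The following hold for every $\alpha$.*

*(i) $W\le H\le C(W+|\psi'|)$.*

*(ii) $H\ge c\,(k-1+ne^{-|\alpha|})$ and $H+|\psi'|\ge cJ$.*

*(iii) $|\alpha^*|\le CL$.*

*(iv) $H\le C(J+|\psi'|)$.*

*Proof.* (i) The first inequality follows from $w\le h$. For the second, we may assume that $\alpha\le0$, after reversing the signs of $y$, $\alpha$ and $\theta$ if necessary. By (16),
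$$
\sum_{y_i=-1}\bar h_i=\frac{H-\mathbf 1^\top g}2\ge\frac{H-|\psi'|}2 .
$$
Indices in $\mathcal B$ contribute at most $H/4$ to the left side. The remaining indices in this sum have $\bar m_i\ge-2\lambda$, and hence $\bar h_i\le C\bar w_i$. This proves (i).

(ii) For $i\notin\mathcal B$ we have $h(y_i\alpha)\le C\bar h_i$, and for $i\in\mathcal B$ we have $h(y_i\alpha)\le1$. Therefore
$$
CH\ge\sum_ih(y_i\alpha)\ge\tfrac12\max\{k-1,\ ne^{-|\alpha|}\}.
$$
Also $|\alpha|/s^2\le H+|\psi'|$ by (16). The second claim follows because $|\alpha|+ne^{-|\alpha|}\ge\log(en)$.

(iii) Take $\alpha=\alpha^*$, and suppose that it is nonzero. Then $\psi'=0$, so (i) and (ii) give $cJ\le H\le CW$. At most $4\lambda^2H/\alpha^2$ indices have $|(Kg)_i|\ge|\alpha|/2$. All others have $\bar w_i\le Ce^{-|\alpha|/2}$. Consequently,
$$
H\le C\big(H/\alpha^2+ne^{-|\alpha|/2}\big).
$$
Either $\alpha^2\le2C$, or $cJ\le H\le2Cne^{-|\alpha|/2}$. Both alternatives imply (iii).

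(iv) The smaller class contributes at most $k$ to $H$, so $H\le2k+|\mathbf 1^\top g|\le2k+|\psi'|+|\alpha|/s^2$. Since $\psi''\ge s^{-2}$, we have $|\alpha|\le|\alpha^*|+s^2|\psi'|$. Now use (iii) and $L\le\log(en)\le J$. ∎

Parts (i), (ii) and (iv) give $cJ\le W+|\psi'|$ and $W\le C(J+|\psi'|)$. Since $J\ge1$, Proposition 2.2 follows.

**Proof of Lemma 3.2 for the logit link.** By (7), $\bar\omega(\eta)\le1/(1+|\eta|)$. We also have
$$
\frac1{1+|\eta_i|}\le\frac{1+|\eta_i-\alpha|}{1+|\alpha|},\qquad\mathsf E_\alpha|\eta_i-\alpha|\le|(Kg)_i|+\sqrt\lambda .
$$
Treating the indices in $\mathcal B$ separately gives $G\le H+Cn/(1+|\alpha|)$. By Lemma B.1(iv), $H\le C(J+\psi'^2)$.

If $|\alpha|\ge L/2$, then $n/(1+|\alpha|)\le2N$. If $|\alpha|<L/2$, then Lemma B.1(ii) gives $H\ge c\sqrt{nJ}$. In that case Lemma B.1(iv) implies $n\le CH^2/J\le C(J+\psi'^2)$. Since $N\ge J$, the bound on $G$ follows in both cases.

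For the second bound, integrate the Laplace transform in (7) over $t\ge0$. With the substitution $x=\sqrt{\eta_i^2/4+t/2}$,
$$
\mathsf E[1/\omega_i\mid\beta]\le8\int_{|\eta_i|/2}^\infty x\,e^{|\eta_i|/2-x}\,dx=8+4|\eta_i| .
$$
Since $|Kg|\le\lambda\sqrt n$, we have $n^{-1}\sum_i\mathsf E_\alpha|\eta_i|\le|\alpha|+C$. Lemma 2.3(i), Proposition 2.4 and Lemma B.1(iii) give $\mathsf E|\alpha|\le|\alpha^*|+1/M\le CL$. Substitution in (9) yields $\mathsf E\,\mathrm{Var}(\alpha\mid z)\le CL/n=C/N$. ∎

## C One-Dimensional Inequalities

**Proof of Lemma 2.3.** These are Hardy-type arguments. Translate so that $\alpha^*=0$. For $x,t\ge0$, convexity shows that $\psi(x+t)-\psi(x)$ is at least $t\psi'(x)$, and also at least $\psi(t)-\psi(0)$. Exponentiating and integrating over $t$ gives
$$
\int_x^\infty\varpi\le\frac{\varpi(x)}{\max\{M,\psi'(x)\}}. \tag{20}
$$
The analogous bound holds on the negative half-line. Integrating these two differential inequalities proves (i).

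For (ii), subtract a constant so that $u(0)=0$. Integration by parts and (20) give
$$
\int u^2\varpi\le2\int\frac{|u|\,|u'|}{\max\{M,|\psi'|\}}\,\varpi .
$$
The claim follows from Cauchy–Schwarz.

For (iii), let $A=[-r/2,r/2]$, and subtract a constant so that $\int_Au\varpi=0$. By (i), $\varpi(A)\ge1-e^{-Mr/2}\ge Mr/3$. Since $\varpi(a)\varpi(a')\le M\min\{\varpi(a),\varpi(a')\}$,
$$
\int_Au^2\varpi=\frac1{2\varpi(A)}\iint_{A\times A}(u(a)-u(a'))^2\varpi(a)\varpi(a')\,da\,da'\le\frac3{2r}\,\mathcal D_r(u). \tag{21}
$$

Fix $d\in[r/4,r/2]$, and put $S(x)=\sum_{j\ge0}\varpi(x+jd)$ for $x\ge0$. Then $\varpi(x)=S(x)-S(x+d)$. By (20),
$$
S\le\Big(1+\frac1{Md}\Big)\varpi\le\tau\varpi,\qquad\text{where }\tau=\frac5{Mr}.
$$
Using $a^2-a'^2\le2|a|\,|a-a'|$, we obtain
$$
\begin{aligned}
\int_0^\infty u^2\varpi&=\int_0^du^2S+\int_d^\infty\big(u(x)^2-u(x-d)^2\big)S(x)\,dx\\
&\le\tau\int_0^du^2\varpi+\frac12\int_0^\infty u^2\varpi+2\tau^2\int_d^\infty(u(x)-u(x-d))^2\varpi(x)\,dx .
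\end{aligned}
$$
In the last integral, $\varpi(x)=\min\{\varpi(x),\varpi(x-d)\}$.

Absorb the middle term into the left side. Then add the corresponding inequality for the negative half-line, and average over $d$. With (21), this gives
$$
\mathrm{Var}\,u\le2\tau\int_Au^2\varpi+\frac{16\tau^2}r\,\mathcal D_r(u)\le\Big(\frac{15}{Mr^2}+\frac{400}{M^2r^3}\Big)\mathcal D_r(u)\le\frac{415}{M^2r^3}\,\mathcal D_r(u).\qquad∎
$$
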